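# The Cost of Averaging over Monotone Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A monotone partition model assigns the $q=t^s$ joint states of $s$ ordinal variables to a few levels, respecting the order of the states. The known exact algorithm for its marginal likelihood visits every up-set of the state space, and so takes time $2^{\Omega(q/\sqrt s)}$. We ask whether this is necessary, and show that it is not. For fixed $t$ and fixed numbers of levels and outcomes, we give a deterministic exact algorithm with exponent $O(q/s^{3/2-\varepsilon})$, for any $\varepsilon>0$. We prove unconditionally that no sum-product algorithm can improve the power $3/2$. An improvement by any other algorithm would refute the counting exponential time hypothesis. As a special case, the Dedekind number $D(s)$ can be computed in time $D(s)^{O(s^{-1+\varepsilon})}$.

## 1. Introduction

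Partition models describe a conditional distribution by letting many states of the conditioning variable share one multinomial. Koivisto and Sood (2005) showed how to integrate the unknown partition out exactly. Their level-wise algorithm is exponential in the number of states $q$, as is the faster subset convolution method of Kohonen and Corander (2013).

To reach larger state spaces, Koivisto and Sood introduced monotone partitions. For example, take $s$ genes, each carried with zero, one or two predisposing alleles. There are $q=3^s$ genotypes, and a monotone partition never moves a genotype to a lower level when a predisposing allele is added. The level-wise algorithm then runs in time quadratic in the number of up-sets, that is, upward closed sets of states. Their analysis therefore turns to counting up-sets. There are $2^{\Omega(q/\sqrt s)}$ of them, since some rank of the grid has $\Omega(q/\sqrt s)$ states.

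Our question is whether this is the right thing to count: *how much computation does monotonicity really save?* Counting up-sets suggests that it divides the exponent $q$ by $s^{1/2}$. We show that it divides the exponent by $s^{3/2-o(1)}$, and that for sum-product algorithms the power $3/2$ is exact.

The most studied special case has binary variables, two levels and no data. The unnormalized sum is then the Dedekind number $D(s)$. The algorithms of Wiedemann (1991), Fidytek et al. (2001) and Jäkel (2023) enumerate monotone functions of $s-O(1)$ variables, so their exponent also has order $q/\sqrt s$. We know of no published bound of smaller order, even in this case.

We start from the container method (Kleitman & Winston, 1982). Its use for monotone functions goes back to Kleitman (1969), and Lemma 3.2 below is a variant of the argument of Balogh et al. (2016). Jenssen et al. (2021) and Zamir (2022) have used containers to design algorithms. Our main new step is an approximate container theorem for grids that needs far fewer containers than is possible in general graphs. A second new step turns these overlapping approximations into an exact sum.

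Section 2 states the results. Section 3 proves the combinatorial theorem, and Section 4 builds the algorithm on it. The lower bounds are in Section 5, and Section 6 discusses limitations.

## 2. Preliminaries

Let $\mathcal X=\{0,\dots,t-1\}^s$, with the coordinatewise order $\preceq$, and let $q=t^s$. The data are $m$ records $(x,y)$, where $x\in\mathcal X$ and $y$ takes one of $r$ values. A partition $L\colon\mathcal X\to\{1,\dots,\ell\}$ is *monotone* if each set $U_h=\{j:L(j)>h\}$ is an up-set. Throughout, $t,\ell,r\ge2$ and $\varepsilon\in(0,1/2)$ are constants, hidden constants may depend on them, and $s$ is sufficiently large.

Define the polynomial
$$Z(z)=\sum_{L\text{ monotone}}\ \prod_{j\in\mathcal X}z_{jL(j)}.$$
We use a state-wise modular prior conditioned on monotonicity. Thus $p(L)=\prod_j\rho_{jL(j)}/Z(\rho)$ for monotone $L$, where the $\rho_{jh}$ are nonnegative rationals and $Z(\rho)>0$. With independent Dirichlet priors on the levels, the marginal likelihood is
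$$p(\mathbf y\mid\mathbf x)=\sum_Lp(L)f(L),\qquad f(L)=\prod_{h=1}^{\ell}\frac{\Gamma(\alpha_h)}{\Gamma(\alpha_h+M_h)}\prod_{k=1}^r\frac{\Gamma(\alpha_{hk}+M_{hk})}{\Gamma(\alpha_{hk})}.\tag{1}$$
Here $M_{hk}$ counts the records with $L(x)=h$ and $y=k$, the $\alpha_{hk}$ are positive rationals, and $M_h,\alpha_h$ are the sums over $k$.

A *sum-product circuit* computes a polynomial from variables and nonnegative constants by binary additions and multiplications. Variable elimination algorithms, including the level-wise algorithm, give such circuits in the weights $\rho_{jh}$.

**Theorem 2.1** *The marginal likelihood (1) can be computed exactly and deterministically in time $2^{O(q/s^{3/2-\varepsilon})}$ times a polynomial in the input length. The polynomial $Z$ has a sum-product circuit of size $2^{O(q/s^{3/2-\varepsilon})}$, constructible within a time bound of the same form.*

For $t=\ell=2$ we have $Z(1,\dots,1)=D(s)$, which gives the bound for Dedekind numbers in the abstract.

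**Theorem 2.2** *(a) For every data set, every sum-product circuit for $\sum_{L\text{ monotone}}f(L)\prod_jz_{jL(j)}$ has size $2^{\Omega(q/s^{3/2+\varepsilon})}$. In particular this holds for $Z$.*

*(b) Let $\ell=r=2$, let the prior on monotone partitions be uniform, and let all $\alpha_{hk}=1$. Suppose that some algorithm computes (1) in time $2^{O(q/s^{3/2+\varepsilon})}m^{O(1)}$. Then, for every fixed $\Delta$, the independent sets of a bipartite graph with $\nu$ vertices and maximum degree $\Delta$ can be counted in time $2^{o(\nu)}$.*

The counting exponential time hypothesis (#ETH) states that, for some $c>0$, #3-SAT on $n$ variables cannot be solved in time $2^{cn}$. It excludes the conclusion of (b) for some $\Delta$ (Brand et al., 2016, Theorem 3).

## 3. Guesses for Up-Sets

An up-set satisfies each order constraint for one of two reasons: the lower state is outside it, or the upper state is inside it. We show that nearly all of these reasons can be predicted from very little information.

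**Definition 3.1** *The* claim graph *has two vertices for each state $j$: the negative claim "$j\notin U$" and the positive claim "$j\in U$". If $j'$ is obtained from $j$ by adding one to coordinate $i$, an edge of* direction *$i$ joins "$j\notin U$" to "$j'\in U$". A* guess *chooses one end of every edge. Given a set $U$, a* mistake *is an edge whose chosen end is false.*

The graph is bipartite, and each vertex has at most one edge in each direction. A set $U$ is an up-set exactly when every edge has a true end, that is, when the false claims form an independent set.

**Proposition 3.1** *There is a family $\Omega_s$ of $2^{O(q\log^3s/s^2)}$ guesses such that, for every up-set, some member makes at most $qs^{-1/2+\varepsilon}$ mistakes.*

### 3.1. Assigning Most of the States

A *partial assignment* declares some states to be inside $U$ and some to be outside.

**Lemma 3.2** *There is a family of $2^{O(q\log s/s^2)}$ partial assignments, each leaving $O(q/\sqrt s)$ states unassigned, such that every up-set agrees with exactly one of them. The family can be listed in time polynomial in $q$ per member.*

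**Proof:** While some unassigned $j$ has at least $s^2/200$ unassigned states $j'\succeq j$, take the first such $j$ and branch. Either $j$ is outside, or all these states are inside. A branch has at most $q$ steps, and at most $200q/s^2$ are of the second kind. This bounds the number of leaves.

Consider a leaf. Cut each axis into consecutive pairs, leaving one singleton if $t$ is odd. This cuts $\mathcal X$ into Boolean cubes. By Chernoff bounds, all but $qe^{-\Omega(s)}$ states lie in a cube of some dimension $n\ge s/2$, at a rank in $[n/3,2n/3]$. Let $R$ be the set of unassigned states of this kind in one cube.

A uniformly random maximal chain of the cube meets $R$ in $\lambda\ge|R|/\binom n{\lfloor n/2\rfloor}$ states on average. Given that it contains $j\in R$, it contains a specified $j'\in R$ at least two ranks higher with probability at most $1/\binom{\lceil n/3\rceil}2\le100/s^2$. Hence it contains some such $j'$ with probability at most $1/2$. On any chain, at most two states of $R$ have no such $j'$. Thus $\lambda\le2+\lambda/2$, and $|R|=O(2^n/\sqrt s)$. Sum over the cubes. □

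Given a partial assignment, we *settle* every edge that has an assigned end: choose that end if it is true, and the other end otherwise. This makes no mistake for an up-set that agrees with the assignment. The remaining edges are *open*. They touch at most $N$ vertices, where $N=\Theta(q/\sqrt s)$ is a fixed bound.

It remains to guess the open edges with about $s^\varepsilon N$ mistakes. In a general graph this can require about $N/s^\varepsilon$ bits, as a disjoint union of complete bipartite graphs shows. We can afford only about $N/s^{3/2}$ bits, so we must use the grid.

### 3.2. Regrowing Sets from a Sparse Sample

Fix a subgraph $H$ of the claim graph, with sides $V$ and $W$. Fix bounds $d_V,d_W\le s$ on the degrees on the two sides, and a number $E\ge\max\{|V|d_V,|W|d_W\}$. Put $T=\lceil7/\varepsilon\rceil$. By *side $k$* we mean $W$ for even $k$ and $V$ for odd $k$.

Call a vertex set *simple* if a fixed procedure reconstructs it from these fixed objects and $O(q/s^2)$ bits of advice. Boolean combinations of boundedly many simple sets are simple. The inductions in Lemmas 3.4 and 3.5 have bounded depth and branching, so their hidden constants stay bounded.

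**Lemma 3.3** *For $k=0,\dots,T$, let $S_k^-\subseteq S_k^+$ be subsets of side $k$. For $k=1,\dots,T$, let $Y_k\supseteq S_k^+$ be a simple subset of side $k$, let $\tau_k\ge s^{4/T}$, and suppose that*

- *every vertex of $S_k^-$ has at most $\tau_k$ neighbors in $S_{k-1}^+$;*
- *every vertex of $Y_k\setminus S_k^+$ has at least $4\tau_k$ neighbors in $S_{k-1}^-$.*

*Then some simple set $S$ satisfies $S_T^-\subseteq S\subseteq S_T^+$.*

**Proof:** Let $g=\lceil s^{3/T}\rceil$. Give each direction $i$ a type in $\{1,\dots,T\}$ and a coefficient $c_i\in\mathbb Z_g$, and choose offsets $\xi_1,\dots,\xi_T\in\mathbb Z_g$. All choices are uniform and independent. For a claim $v$ about the state $j$, put
$$\eta_k(v)=\xi_k+\sum_{i\text{ of type }k}c_ij_i\pmod g.$$
Let $R_k$ be the set of vertices at which $\eta_{k+1},\dots,\eta_T$ all vanish. Then $R_T$ contains every vertex, while $R_0$ has expected size at most $2q/s^3$.

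A *$k$-parent* of $v$ is a neighbor $w$ along a direction of type $k$ with $\eta_k(w)=0$. If $v\in R_k$, all its $k$-parents lie in $R_{k-1}$. Because of the offset, $\eta_k(v)$ is independent of the types and coefficients. Distinct neighbors use distinct directions, and $\eta_k(w)=\eta_k(v)\pm c_i$ along a direction $i$ of type $k$. So the neighbors of $v$ are $k$-parents independently, each with probability $1/(gT)$.

Put $\sigma_k=2\tau_k/(gT)=\Omega(s^{1/T})$. Call $v$ *$k$-exceptional* in either of two cases:

- $v\in S_k^-$, and $v$ has more than $\sigma_k$ $k$-parents in $S_{k-1}^+$;
- $v\in Y_k\setminus S_k^+$, and $v$ has at most $\sigma_k$ $k$-parents in $S_{k-1}^-$.

The expected counts are at most $\sigma_k/2$ and at least $2\sigma_k$, respectively. Each case therefore has probability $\exp(-\Omega(s^{1/T}))$. Fix a choice for which $R_0$ and the exceptional vertices together number $O(q/s^3)$.

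Start with $\hat S_0=S_0^-\cap R_0$. Let $\hat S_k$ contain the $k$-exceptional vertices of $S_k^-$. Add every vertex of $Y_k\cap R_k$ that is not $k$-exceptional and has at most $\sigma_k$ $k$-parents in $\hat S_{k-1}$. By induction,
$$S_k^-\cap R_k\subseteq\hat S_k\subseteq S_k^+.$$
The first inclusion follows from $\hat S_{k-1}\subseteq S_{k-1}^+$. The second holds because, for a vertex of $R_k$, every $k$-parent in $S_{k-1}^-$ belongs to $\hat S_{k-1}$.

Take $S=\hat S_T$. Its advice consists of the random choices, the integers $\min\{\lfloor\sigma_k\rfloor,s\}$, the advice for the sets $Y_k$, and $O(s)$ bits for each vertex that is exceptional or in $\hat S_0$. □

### 3.3. Separating Sparse Pairs

For a vertex $v$ on a side with degree bound $d$, put $\mu(v)=d/E$, and let $\delta(v,Q)$ be the number of its neighbors in $Q$ divided by $d$. Each side has total measure $\mu$ at most one. For sets on opposite sides, the number of edges between them divided by $E$ is
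$$\mu(P,Q)=\sum_{v\in P}\mu(v)\,\delta(v,Q)=\mu(Q,P).$$
Define constants by $\kappa_0=0$ and $\kappa_{k+1}=(T+1)(\kappa_k+3)$, and define $u$ by $u^{\kappa_T+3}=s^{1/T}$. Thus $u$ is a small fixed power of $s$. A *scale* is one of the numbers $1,u^{-1},u^{-2},\dots$

**Definition 3.2** *A pair $(P,Q)$ of sets on opposite sides is* $(a,b)$-separable *if there are simple sets $P^*,Q^*$ on the corresponding sides with*
$$\mu(P\setminus P^*)=O(a),\qquad\mu(Q\setminus Q^*)=O(b),\qquad\mu(P^*,Q^*)=O(1/u).$$

If $(P_1,Q)$ and $(P_2,Q)$ are $(a,b)$-separable, then so is $(P_1\cup P_2,Q)$, by means of $P_1^*\cup P_2^*$ and $Q_1^*\cap Q_2^*$. We call this the *union rule*. It applies on either side.

**Lemma 3.4** *Let $a,b$ be scales with $ad_W\ge s^\varepsilon$ and $bd_V\ge s^\varepsilon$. Suppose that $P\subseteq V$ and $Q\subseteq W$ satisfy*
$$\mu(P)\le a,\qquad\mu(Q)\le b,\qquad\mu(P,Q)\le(ab/s)^{1/T}ab.$$
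*Then $(P,Q)$ is $(a/u^2,b/u^2)$-separable.*

The idea is to recover each set as the vertices with few neighbors in the other. If that yields too many vertices, we have found a larger sparse pair, which induction removes.

**Proof:** Since $a,b\ge1/s$, there are only $O(1)$ pairs of scales. We use induction on $ab$, from large to small. Let $w_k=b$ for even $k$ and $w_k=a$ for odd $k$, and put
$$\theta_k=u^{\kappa_k}(ab/s)^{1/T},\qquad\Lambda_k=u^{T(\kappa_k+3)},\qquad\beta_k=u^2\theta_kw_k.$$
Then $\theta_{k+1}=u^3\Lambda_k\theta_k$ and $\theta_T\le u^{-3}$.

*Construction.* Start with $S_{-1}^-=P$ and $S_0^-=S_0^+=Q$. We build sets $S_k^-\subseteq S_k^+$ on side $k$, with $S_k^-\subseteq S_{k-2}^-$ and hence $\mu(S_k^-)\le w_k$, such that
$$\mu(S_{k-1}^-,S_k^+)\le\theta_k\,ab.\tag2$$
This holds for $k=0$. Given the sets up to $k<T$, let $K$ consist of the vertices $v$ of side $k+1$ with $\delta(v,S_k^-)<4\beta_k$. If $c\ge\Lambda_kw_{k+1}$ is a scale and $K'\subseteq K$ has measure at most $c$, then
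$$\mu(K',S_k^-)\le4\beta_kc\le u^3\theta_k\,cw_k=(\Lambda_kab/s)^{1/T}cw_k\le(cw_k/s)^{1/T}cw_k.$$
As $c>w_{k+1}$, the induction hypothesis applies to $(K',S_k^-)$ with scales $c$ and $w_k$. It covers $K'$ by a simple set, except for measure $O(c/u^2)\le c/u$.

Apply this for $c=1,u^{-1},\dots$ while $c\ge\Lambda_kw_{k+1}$, each time to the part of $K$ not yet covered. Let $C_{k+1}$ be the union of the resulting simple sets on side $k+1$, and let $C'_{k+1}$ be the intersection of their partners. If no scale qualifies, these are the empty set and all of side $k$. In either case,
$$\mu(K\setminus C_{k+1})\le\Lambda_kw_{k+1},\quad\mu(S_k^-\setminus C'_{k+1})=O(w_k/u^2),\quad\mu(C_{k+1},C'_{k+1})=O(1/u).\tag3$$
Let $Y_{k+1}$ be the complement of $C_{k+1}$ in its side, and put
$$S_{k+1}^+=K\cap Y_{k+1},\qquad S_{k+1}^-=\{v\in S_{k-1}^-\cap Y_{k+1}:\delta(v,S_k^+)\le\beta_k\}.$$
The second set lies in the first because $S_k^-\subseteq S_k^+$. Also $\mu(S_k^-,S_{k+1}^+)\le4\beta_k\Lambda_kw_{k+1}\le\theta_{k+1}ab$, which is (2) for $k+1$.

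*The last pair.* Let $\tau_{k+1}=\beta_kd$, where $d$ is the degree bound of side $k+1$. We have $w_kd\ge s^\varepsilon$ and $\theta_k\ge s^{-3/T}$, so $\tau_{k+1}\ge s^{4/T}$. Lemma 3.3 gives a simple set $S$ between $S_T^-$ and $S_T^+$.

The set $S'$ of vertices $v$ on side $T-1$ with $\delta(v,S)\le1/u$ is also simple, and $\mu(S',S)\le1/u$. By (2) and Markov's inequality,
$$\mu(S_{T-1}^-\setminus S')\le u\theta_Tab\le w_{T-1}/u^2.$$
So the following holds for $k=T$:
$$(S_{k-1}^-,S_k^-)\text{ is }(w_{k-1}/u^2,\ w_k/u^2)\text{-separable}.\tag4$$

*Going back.* Suppose that (4) holds for $k+1$. Cover $S_{k-1}^-$ by three sets: $S_{k+1}^-$, the set $C_{k+1}$, and the set of $v\in S_{k-1}^-$ with $\delta(v,S_k^+)>\beta_k$. Each of them forms with $S_k^-$ a pair that is separable with the errors in (4). For the first this is the assumption, and for the second it is (3). The third has measure at most $\theta_kab/\beta_k=w_{k-1}/u^2$ by (2), so the empty set and all of side $k$ will do. The union rule gives (4) for $k$. The case $k=0$ is the lemma. □

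**Lemma 3.5** *If no edge joins $P\subseteq V$ to $Q\subseteq W$, then $(P,Q)$ is $(s^\varepsilon/d_W,\ s^\varepsilon/d_V)$-separable.*

**Proof:** We prove this for pairs with $\mu(P)\le a$ and $\mu(Q)\le b$, by induction from small scales to large. The case $a=b=1$ is the lemma. If $ad_W<s^\varepsilon$, use $(\emptyset,W)$. If $bd_V<s^\varepsilon$, use $(V,\emptyset)$.

Otherwise take $P^*,Q^*$ from Lemma 3.4. They separate $(P\cap P^*,Q\cap Q^*)$ without error. Since $\mu(P\setminus P^*)\le a/u$ and $\mu(Q\setminus Q^*)\le b/u$, induction applies to $(P\cap P^*,Q\setminus Q^*)$ and to $(P\setminus P^*,Q)$. Use the union rule twice. □

**Proof of Proposition 3.1:** Given an up-set, we describe a good guess in $O(q\log^3s/s^2)$ bits. First name its partial assignment from Lemma 3.2, and settle edges accordingly.

Suppose that $e>N$ edges are open. Group the negative claims, and likewise the positive claims, by their open degree into ranges $(d/2,d]$, with $d=s,s/2,\dots$ Choose a negative group $V$ and a positive group $W$ with the most open edges between them. These edges form a graph $H$ with $\Omega(e/\log^2s)$ edges. Take the upper ends of the two ranges as $d_V,d_W$, and take $E=2e$. All of this is determined by the description so far. As $H$ has at most $N\min\{d_V,d_W\}$ edges,
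$$E=O(N\min\{d_V,d_W\}\log^2s).$$

Apply Lemma 3.5 to the sets $P,Q$ of false claims in $V,W$, and append the advice for $P^*,Q^*$. Settle each edge of $H$ that has an end outside $P^*\cup Q^*$ by choosing such an end. The number of new mistakes is at most
$$E\,\mu(P\setminus P^*)+E\,\mu(Q\setminus Q^*)=O(Ns^\varepsilon\log^2s).$$
Only $O(E/u)$ edges of $H$ stay open, which is less than half of them.

Initially $e\le sN$, so after $O(\log^3s)$ repetitions at most $N$ edges are open. Settle these arbitrarily. There are $O(Ns^\varepsilon\log^5s)$ mistakes in all. Running the argument with $\varepsilon/2$ gives the claim. □

## 4. The Slice-Wise Algorithm

Take $\ell-1$ disjoint copies of the claim graph, one for each $U_h$. A map $L$ is monotone exactly when every edge has a true end, and the truth of a claim depends on a single value $L(j)$.

A good guess makes about $q/s^{3/2}$ mistakes in a typical direction. If we list the mistakes in a few directions, the constraints in those directions become conditions on single states, and the grid falls into independent slices.

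The difficulty is that a partition has many good guesses but must be counted once. The rule "take the first good guess" would tie the slices together again. We therefore select the guess by tests that stay within slices.

### 4.1. Selecting a Guess

For a set $D$ of directions, a *$D$-fiber* is a subgrid obtained by fixing all coordinates outside $D$.

**Lemma 4.1** *In time $2^{O(q\log^8s/s^2)}$ one can construct a list of* cases *with the following properties.*

1. *A case consists of a guess, a set $D^*$ of at most $s/2$ directions, and a collection of tests. Each test reads $L$ on a single $D^*$-fiber, and the tests take total time $2^{O(q/s^2)}$.*
2. *Every monotone $L$ passes all tests of exactly one case. The guess of that case makes $O(qs^{-1/2+\varepsilon}\log^4s)$ mistakes for $L$.*

**Proof:** Put $\pi=1/\log^2s$. We need the families $\Omega_n$ for $\pi s/2\le n\le2\pi s$. Compute them by greedy set cover, over all guesses and all up-sets in dimension $n$. As $t^n=q^{o(1)}$, this takes time $2^{q^{o(1)}}$. The greedy method loses a factor $O(t^n)$ in size, which preserves the bound of Proposition 3.1.

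The cases are the leaves of a decision tree. The first branching selects a partial assignment from Lemma 3.2 for each $U_h$. Its tests read single states. Settle edges as before, so that the open edges touch at most $N'=(\ell-1)N$ vertices. While the number $e$ of open edges exceeds $s^\varepsilon N'$, perform the following round.

Let $d_v$ be the open degree of $v$, and let $d_v^D$ count its open edges with direction in $D$. If $D$ contains each direction independently with probability $\pi$, then
$$\mathbb E\sum_v|d_v^D-\pi d_v|\le\sum_v\sqrt{\pi d_v}\le\sqrt{2\pi eN'}=o(\pi e).$$
So, by trying all $2^s\le q$ sets, we find $D$ with
$$\pi s/2\le|D|\le2\pi s,\qquad\sum_v|d_v^D-\pi d_v|\le\pi e/8.\tag5$$
This choice depends only on the current node of the tree.

Put $n=|D|$. For each $D$-fiber and each $h$, branch on the first member of $\Omega_n$ that makes at most $t^nn^{-1/2+\varepsilon}$ mistakes for the restriction of $U_h$ to that fiber. The corresponding test reads only that fiber. The round has $2^{O(q\log^7s/s^2)}$ branches. The selected local guesses choose an end of every edge with direction in $D$, and make $O(qs^{-1/2+\varepsilon}\log s)$ mistakes in total.

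Call $v$ *trusted* if the local guesses choose it on at least $\pi d_v/4$ open edges. Settle every open edge that has a trusted end, whatever its direction, by choosing such an end. The new mistakes number at most the sum of $d_v$ over the false trusted claims. This is at most $4/\pi$ times the number of local mistakes.

By (5), at least $15\pi e/16$ open edges have direction in $D$. Untrusted vertices are chosen on at most $\pi e/2$ of them. The trusted vertices therefore have $\sum d_v^D\ge7\pi e/16$, and by (5) again they have $\sum d_v\ge5e/16$. So the round settles at least $e/8$ edges, on every branch.

After $O(\log s)$ rounds at most $s^\varepsilon N'$ edges are open, and we settle them arbitrarily. Let $D^*$ be the union of the sets $D$ along the branch. It has $O(s/\log s)$ elements, and each $D$-fiber lies in a $D^*$-fiber. A monotone $L$ follows exactly one branch at every node. Adding the mistakes and multiplying the numbers of branches over the rounds gives the stated bounds. □

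### 4.2. Summing over Slices

**Proof of Theorem 2.1:** Fix a case, and let $k=\lceil2\log_2s\rceil$. Outside $D^*$, choose $\lfloor s/(2k)\rfloor$ disjoint blocks of $k$ directions each. Let $c(L)$ be the vector that counts, for each block, the mistakes of the guess in the directions of that block. Charge each mistake to the state of its chosen end. Then $c(L)$ is a sum over the states $j$ of vectors that depend only on $j$ and $L(j)$.

Enumerate all vectors $c$ whose sum obeys the mistake bound of Lemma 4.1. There are at most $(\ell sq+1)^s=2^{O(s^2)}$ of them. Given $c$, let $J$ be the first block with the smallest entry. Then
$$c_J=O(qs^{-3/2+\varepsilon}\log^5s).$$
At most $\ell kq$ edges have direction in $J$. Enumerate all sets $F$ of $c_J$ such edges. There are $2^{O(qs^{-3/2+\varepsilon}\log^6s)}$ of them.

A *slice* is obtained by fixing the coordinates in $J$. There are $t^k=s^{O(1)}$ slices, each with at most $q/s^2$ states. Every $D^*$-fiber lies within one slice.

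A map $L$ is monotone, belongs to the case, and has $F$ as its set of mistakes in the directions $J$, if and only if all of the following hold.

- It is monotone on each slice and passes the tests.
- Every edge outside $F$ with direction in $J$ has a true chosen end.
- Every edge of $F$ has a false chosen end, and its other end is true.

These requirements are a conjunction of conditions on single slices.

For each slice, enumerate its at most $\ell^{q/s^2}$ maps. Add the monomials of the admissible ones into a table indexed by their contribution to $c(L)$. Convolve the tables of all slices, and read the entry at $c$. Finally, sum over all cases, vectors $c$ and sets $F$.

A monotone $L$ determines its case, its vector $c$ and its set $F$, so it is counted exactly once. We have computed $Z$ with $2^{O(qs^{-3/2+\varepsilon}\log^6s)}$ additions and multiplications.

To obtain (1), substitute $z=\rho$ and index the tables also by the matrix $(M_{hk})$, which is again a sum over states. This costs a factor $(m+1)^{O(\ell r)}$. Multiply the total for each matrix by the corresponding value of $f$, add, and divide by $Z(\rho)$. All numbers are rationals of polynomial length. Replacing $\varepsilon$ by $\varepsilon/2$ absorbs the logarithms. □

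## 5. Lower Bounds

We embed an arbitrary bipartite graph of bounded degree, with nearly $q/s^{3/2}$ vertices, in the order of $\mathcal X$. A factor $s$ is spent on routing its edges, and a factor $\sqrt s$ on keeping the routes incomparable.

### 5.1. Embedding a Graph

The encoding borrows two classical devices: recording the weight of a word (Berger, 1961) and superimposed codes (Kautz & Singleton, 1964). Write $\vee$ for the coordinatewise maximum and $|x|$ for the sum of the coordinates.

**Lemma 5.1** *For large $K$, one can construct in time polynomial in $K$ words $\gamma(0),\dots,\gamma(K)$ over $\{0,\dots,t-1\}$, of length $\log_tK+O((\log\log K)^2)$, such that $\gamma(k')\preceq\gamma(k)\vee\gamma(k+1)$ implies $k'\in\{k,k+1\}$.*

**Proof:** Begin with the reflected Gray code $g(0),\dots,g(K)$, in which consecutive words differ by one in one coordinate. The *signature* of a word $g$ is the pair $(\sum_ig_i,\sum_iig_i)$, written in $O(\log\log K)$ bits. For each ordered pair of bit positions, possibly equal, append a unit vector of length four that indicates the two bits. This defines $\gamma$.

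Assume the inequality. The signature of $g(k')$ equals that of $g(k)$ or $g(k+1)$. Otherwise, choose one position where it differs from each, and the unit vector for that pair violates the inequality.

Moreover, $g(k')$ lies below the larger word $g^+$ of $g(k)$ and $g(k+1)$. If it has the signature of $g^+$, the first sum shows that it equals $g^+$. Otherwise it arises from $g^+$ by lowering one coordinate by one. The second sum identifies this coordinate, so $g(k')$ is the smaller word. □

Let the outcome take the values $0$ and $1$. An *error* of an up-set $U$ is a record $(j,1)$ with $j\notin U$, or a record $(j,0)$ with $j\in U$.

**Lemma 5.2** *Fix $\Delta$. Let $H$ be a bipartite graph of maximum degree at most $\Delta$ with $\nu$ vertices, where $\nu$ is large and $\nu(\log\nu)^{3/2+\varepsilon}\le q$. There is a set $B$ of $o(\nu)$ vertices with the following property. For every induced subgraph $H'$ of $H-B$ without isolated vertices, there are $O(q)$ records and distinct states $j_v$, one for each vertex of $H'$, such that*
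$$U\mapsto\{\text{left }v:j_v\in U\}\cup\{\text{right }v:j_v\notin U\}\tag6$$
*is a bijection from the up-sets with fewest errors to the independent sets of $H'$. Everything is computable in time polynomial in $q$.*

**Proof:** *Routing.* Choose a constant $c$ with $t^c\ge\Delta$, and let $n=\lceil\log_t\nu\rceil+c$. Give the vertices distinct prefixes of length $n-c$. At each vertex, give the incident edges distinct suffixes of length $c$.

Consider a network with nodes $(x,k)$, where $x\in\{0,\dots,t-1\}^n$ and the time $k$ runs from $0$ to $K=2n+2c$. A step from time $k-1$ to time $k$ may change only coordinate $i_k$. The sequence $i_1,\dots,i_K$ lists the suffix coordinates, then $1,\dots,n,n,\dots,1$, and then the suffix coordinates again.

The middle $2n$ steps form a Beneš network, in which every permutation of the words is realized by node-disjoint paths, computable in polynomial time (Beneš, 1965). Hence each edge of $H$ gets a path from its left end at time $0$ to its right end at time $K$, both taken with suffix zero. The first $c$ steps write the suffix of the edge at its left end, and the last $c$ steps erase its suffix at the right end. Two paths can meet only within the first $c$ steps at a common left end, or within the last $c$ steps at a common right end.

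Add one uniformly random word to all words, modulo $t$. By Hoeffding's inequality, a given node then violates
$$\bigl||x|-n(t-1)/2\bigr|\le t\sqrt{n\ln n}\tag7$$
with probability at most $2/n^2$. By trying all $O(\nu)$ shifts, we find one for which only $O(\nu/n)$ paths contain such a node. Let $B$ consist of the ends of the corresponding edges.

*Encoding.* A node $(x,k)$ that satisfies (7) is encoded by a word $\phi(x,k)$ with four parts:

- the word $x$;
- the code of Lemma 5.1 for $k$;
- the code of Lemma 5.1 for $\lfloor|x|/t\rfloor$, which ranges over an interval of length $O(\sqrt{n\ln n})$;
- a unit vector of constant length that indicates the *color* $(k\bmod2,\ |x|\bmod2t,\ x_{i_k},\ x_{i_{k+1}})$, where $i_0=i_{K+1}=1$.

The total length is $n+(3/2+o(1))\log_tn$, which is at most $s-2$.

We claim that if $\phi(x',k')$ lies below the maximum of the codes of the two ends of a step, then $(x',k')$ is one of these ends. It has the color of one end, say $(x,k)$. The second part and the parity give $k'=k$. The weights of the two ends differ by less than $t$, so the third part gives $\bigl||x'|-|x|\bigr|<2t$. The color then gives $|x'|=|x|$. It also shows that $x'$ and $x$ agree in the coordinate that the step may change. In all other coordinates $x'$ is at most $x$. Hence $x'=x$.

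*Ports and joins.* On the path of each edge of $H'$, append the tag $(1,0)$ to the codes at times $k\le K/2$, and the tag $(0,1)$ to those at times $k\ge K/2$. The middle node thus appears twice. Pad with zeros to length $s$, and call the resulting states *ports*. A port with the first tag is *owned* by the left end of its edge, and a port with the second tag by the right end. Ownership is consistent where paths meet. Let $j_v$ be the port of $v$ at time $0$ or $K$.

A *join* is the maximum of two consecutive ports on a path. By the claim, the colors and the tags, these are the only two ports below that join. They differ in color or tag, so it follows that all ports are pairwise incomparable.

Call a port and a join above it a *tight pair*, with one exception on each path: the left-owned middle port together with the join of the two middle ports. No state lies strictly between these two.

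*Records.* Here "above" and "below" allow equality. Create the following records.

- For each tight pair, create $(\text{port},1)$ and $(\text{join},0)$.
- For each state $j$ below no join, create $(j,1)$.
- For each state $j$ below some join and above no port, create $(j,0)$.

An up-set makes at least one error on the records of each tight pair. It makes exactly one if and only if it contains both states or neither. Call it *perfect* if it makes one error per tight pair and no other errors.

For a perfect $U$, the ports of any one owner are all inside or all outside. If the left end of an edge is inside, so is the middle join, and hence so is the right end. Thus (6) gives an independent set. This set determines $U$. Indeed, every state without a record of the last two kinds lies between a port and a join, so it lies within a tight pair or is an end of an exceptional pair.

Conversely, an independent set prescribes through (6) which owners are inside. Let $U$ consist of the states above their ports, together with the states below no join. This is an up-set, and it contains exactly the prescribed ports. A join lies in $U$ exactly when one of its two ports does. For a middle join, independence makes this equivalent to the right-owned port lying in $U$. So $U$ is perfect. In particular, the up-sets with fewest errors are the perfect ones. □

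### 5.2. Sum-Product Circuits

The final counting step below is the standard argument for expanders, used for Boolean circuits by Bova et al. (2014).

**Proof of Theorem 2.2(a):** Take a bipartite expander $H$ of constant degree $\Delta$ with $\nu=\Theta(q/s^{3/2+\varepsilon})$ vertices. Thus every set $A$ of at most half its vertices has $\Omega(|A|)$ outgoing edges (see Hoory et al., 2006). Apply Lemma 5.2 with $\varepsilon/2$, and let $H'$ be $H-B$ without its isolated vertices. It has $\nu'=\nu-o(\nu)$ vertices. Every cut of $H'$ with at least $\nu'/3$ vertices on each side still has $\Omega(\nu)$ edges.

Suppose that the circuit has $S$ gates. Set $z_{jh}=0$ for $h>2$, and remove the gates that become zero. The monomials now correspond to the up-sets $U=L^{-1}(2)$. Let the *cost* of $z_{jh}$ be the number of errors at $j$ when $L(j)=h$, with respect to the records of Lemma 5.2. Costs add under multiplication.

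At each addition gate, delete an input if its cheapest monomial costs more than that of the other input. Nothing cancels in a sum-product circuit, so the output retains exactly its cheapest monomials. Now set all variables to $1$, except those of the states $j_v$. The resulting polynomial has one monomial for each independent set of $H'$, and each monomial has one variable per vertex.

This homogeneous polynomial is a sum of at most $S$ products $gg'$ with nonnegative coefficients and $\nu'/3\le\deg g\le2\nu'/3$ (Valiant, 1980). To see this, descend from the output along inputs of largest degree until a gate has degree in that range. Split off the terms that use the gate, replace it by zero, and repeat.

In a nonzero product $gg'$, all monomials of $g$ use the same vertices, and those of $g'$ use the others. For each edge across this cut, one of its ends is absent from every independent set of the product. Otherwise a monomial of $g$ and a monomial of $g'$ would combine to include both ends. So all independent sets of the product avoid a fixed set of $\Omega(\nu)$ vertices.

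Let $i(G)$ be the number of independent sets of a graph $G$ of maximum degree at most $\Delta$. Deleting the neighbors of $v$ and inserting $v$ maps the independent sets without $v$ at most $2^\Delta$-to-one to those with $v$. Hence $i(G)\ge(1+2^{-\Delta})\,i(G-v)$. Each product therefore covers a fraction $2^{-\Omega(\nu)}$ of the independent sets, and $S=2^{\Omega(\nu)}$. □

### 5.3. Arbitrary Algorithms

**Proof of Theorem 2.2(b):** We first show that polynomially many marginal likelihoods determine the number of up-sets with fewest errors.

Let $A$ be the total number of up-sets. Let $\lambda_1$ and $\lambda_2$ be the probabilities of $y=1$ outside and inside $U$. They are independent and uniform on $[0,1]$. Every up-set other than $\emptyset$ and $\mathcal X$ omits the least state and contains the greatest. So one record with $y=1$ at each of these two states has marginal likelihood
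$$\frac{(A-2)/4+2/3}{A}=\frac14+\frac1{6A}.$$
One call therefore determines $A$.

For given data, let $F(\lambda_1,\lambda_2)$ be the sum of the likelihoods of all up-sets other than $\emptyset$ and $\mathcal X$. It is a polynomial of degree at most $m$ in each variable. Adding $a$ records with $y=1$ at the least state and $b$ at the greatest multiplies $F$ by $\lambda_1^a\lambda_2^b$. The two excluded up-sets contribute explicit beta integrals. So $(m+1)^2$ calls yield all the moments
$$\int_0^1\!\!\int_0^1\lambda_1^a\lambda_2^b\,F(\lambda_1,\lambda_2)\,d\lambda_1\,d\lambda_2,\qquad0\le a,b\le m.$$
The Hilbert matrix is invertible, so these determine $F$ in polynomial time.

Restore the two excluded terms, substitute $\lambda_1=w/(1+w)$ and $\lambda_2=1/(1+w)$, and multiply by $(1+w)^m$. The result is $\sum_Uw^{\mathrm{errors}(U)}$. Its lowest nonzero coefficient is the number we want.

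Given $H$, now take the least $s$ with $q\ge\nu(\log\nu)^{3/2+\varepsilon/2}$, and apply Lemma 5.2. Branch over the $2^{o(\nu)}$ independent subsets of $B$. In each branch, delete $B$ and the neighbors of the chosen subset. Remove the isolated vertices, each of which contributes a factor of two. Count the independent sets of the remaining graph by Lemma 5.2 and the procedure above. Since $q/s^{3/2+\varepsilon}=o(\nu)$, the total time is $2^{o(\nu)}$. □

## 6. Discussion

The number of up-sets overstates the cost of averaging over monotone partitions by almost a factor $s$ in the exponent. For sum-product algorithms, the cost is $2^{q/s^{3/2\pm o(1)}}$, and this depends on no hypothesis. The result covers every fixed number of states per variable, including the three genotypes of the genetic example.

We stated Theorem 2.2(b) as a reduction, because it gives a lower bound only if the graph problem is exponentially hard. Subexponential algorithms for related counting problems on orders have recently been announced (arXiv:2612.36006), and we have not determined what they imply for that assumption. Neither lower bound applies to the Dedekind numbers themselves, since both use weights or data.

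The algorithm is an asymptotic result. The parameter $u$ is a tiny power of $s$, so the analysis takes effect only in very high dimension, and we claim no gain at practical sizes. The level-wise algorithm also remains more general: it allows arbitrary level-wise modular priors, and its cost is polynomial in $\ell$ and $r$.

Two questions remain open here. One is whether the factor $s^\varepsilon$ in Theorem 2.1 can be replaced by a power of $\log s$. The other is how the exponent changes when the number of levels grows with $s$.
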